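\documentclass[a4paper]{svproc}

\usepackage{amsmath, amssymb}
\usepackage{url}

\newcommand{\cA}{{\cal A}}
\newcommand{\cE}{{\cal E}}
\newcommand{\dd}{{\mathrm d}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\mainmatter
\title{Sharp Energy Decay and a Tuned-Mass Effect in a Simply Supported Timoshenko Beam with One Point Damper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Energy Decay of a Timoshenko Beam with a Point Damper}
\institute{}

\maketitle

\begin{abstract}
We study a simply supported Timoshenko beam with a mass, a spring and a damper attached at one interior point. Bending waves are assumed to be faster than shear waves, and the undamped uniform shear mode is factored out.
A two-sided resolvent estimate is derived for every asymptotically stable configuration.
For almost every ratio of wave speeds and attachment point, the optimal bound on the energy of classical solutions is $t^{-1/3}$ with a mass and $t^{-1/2}$ without one, up to logarithmic factors whose critical powers are found.
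Decay of order $o(t^{-1/2})$ forces both the attachment point and the mass to take explicit values.
Under a Diophantine condition, satisfied by almost every beam, these values give the rate $t^{-1+\varepsilon}$, and no attachment does better than $t^{-1}$.
The Euler--Bernoulli model has no such tuning effect.
\end{abstract}

\section{Introduction}

A single damper acts weakly on every mode that has a node close to it.
For strings and Euler--Bernoulli beams, the decay of energy is therefore governed by rational approximations of the damper's position~\cite{AT2000,CPSST,JTZ1998}.
A lumped mass is generally regarded as a further obstacle, because it immobilizes its point of attachment at high frequencies~\cite{HZ1995,LM1988}.
The Timoshenko beam presents one more difficulty. It has two families of eigenfrequencies~\cite{TNC1953}, which may come arbitrarily close to each other, and a transverse force is only weakly coupled to the second family.

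Pointwise feedbacks for Timoshenko beams are analyzed in~\cite{XY2003}, and exponential stability with point damping of both velocities is obtained in~\cite{MN2025}.
A tip load is considered in~\cite{MR2015}.
The results closest to ours concern one damper at the boundary~\cite{ACGW,BMNW}, where polynomial rates and arithmetic conditions on the wave speeds are established. There, the position of the damper is not a parameter.

The Euler--Bernoulli beam with an interior spring--mass attachment is treated in~\cite{KZ2022,KZB2021}.
Zuyev and Kalosha~\cite{ZK2025} computed the transfer functions of both beam models with such an attachment and local damping. They found close agreement at low frequencies and called for an asymptotic analysis of the spectrum.
In~\cite{ZK2026} they observed that the uniform shear mode is undamped, and left the stability of the remaining motion open.

Here we determine how fast this motion decays and which attachment gives the best decay exponent.
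Let $\ell$ be the length of the beam, $E$ and $G$ its Young and shear moduli, $k$ the shear correction factor, and $I_\rho$ the mass moment of inertia of the cross section.
We assume throughout that $E>kG$, as is the case for isotropic materials with a nonnegative Poisson ratio.
All rates refer to the worst case over initial data bounded in the graph norm of the generator.
Our main result (Theorem~\ref{th:main}) concerns a mass $m$ placed at a distance $\ell_0$ from one of the supports, where
\begin{equation}\label{eq:design}
    \ell_0=N\ell\sqrt{\frac{kG}{E}},\qquad m=\frac{2I_\rho}{\ell_0}\cdot\frac{E-kG}{E+kG},\qquad N\in{\mathbb N},\ \ \ell_0<\ell .
\end{equation}
Apart from these finitely many choices, no attachment makes the energy decay like $o(t^{-1/2})$.
For almost every beam, each of them gives $O(t^{-1+\varepsilon})$ for all $\varepsilon>0$, whatever the spring and the positive damping coefficient.
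Thus, for almost every beam, the tuned mass doubles the best exponent attainable by a massless damper, and triples the exponent $1/3$ of a generically placed mass.

Section~\ref{sec:model} describes the model and characterizes its asymptotic stability.
In Section~\ref{sec:res}, the growth of the resolvent is expressed through the transfer function of the bare beam.
Generic attachments are studied in Section~\ref{sec:generic} and tuned ones in Section~\ref{sec:tuned}. The latter section also shows that the endpoint rate $O(t^{-1})$ occurs for some beam exactly if Littlewood's conjecture fails for a pair of reciprocal numbers.
Section~\ref{sec:EB} compares the two beam theories.

The main tool is a resolvent estimate that remains two-sided when eigenfrequencies nearly coincide.
It builds on the splitting into near and far frequencies used in~\cite{CPSST}, where the resolvent is bounded above in terms of spectral gaps and modal couplings.
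Our estimate also retains a cancellation between the impedances of the beam and of the attachment.
The design~\eqref{eq:design} produces this cancellation along the whole second family of frequencies. It may be viewed as a counterpart, for infinitely many modes, of the classical vibration absorber~\cite{DH1956}.

\section{Analytic Model and Its Modal Representation}\label{sec:model}

We use the model of~\cite{ZK2025}, with deflection $w$, rotation angle $\psi$, linear density $\rho$, cross section area $A$ and shear stiffness $K=kGA$.
The attachment at $\ell_0\in(0,\ell)$ has mass $m\ge0$, stiffness $\varkappa\ge0$ and damping coefficient $d>0$.
Take $\ell/\pi$ and $(\ell/\pi)\sqrt{\rho/K}$ as the units of $x$ and $t$. Measure $m$, $d$, $\varkappa$ in the units $\rho\ell/\pi$, $\sqrt{\rho K}$, $\pi K/\ell$, and put
$$\varphi=\sqrt{I_\rho/\rho}\;\psi,\qquad \xi=\frac{\ell_0}{\ell},\qquad \gamma=\sqrt{\frac{E}{kG}}>1,\qquad \sigma=\frac\ell\pi\sqrt{\frac{\rho}{I_\rho}}>0 .$$
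Thus $\gamma$ is the ratio of the wave speeds and $\sigma$ is the slenderness.
The free motion on $0<x<\pi$ obeys
\begin{equation}\label{eq:sys}
    \begin{aligned}
        &\ddot w=(w'-\sigma\varphi)'+r\,\delta(x-\pi\xi),\qquad \ddot\varphi=\gamma^2\varphi''+\sigma(w'-\sigma\varphi),\\
        &r=-(m\ddot w+d\dot w+\varkappa w)\big|_{x=\pi\xi},\qquad w=\varphi'=0\ \text{ at }x=0,\pi .
    \end{aligned}
\end{equation}
The mean value $\bar\varphi$ of $\varphi$ satisfies $\ddot{\bar\varphi}=-\sigma^2\bar\varphi$, and this oscillation is orthogonal in energy to the rest of the motion. It is the undamped mode noted in~\cite{ZK2026}. We remove it by assuming $\bar\varphi=0$.

Let $H$ be the space of pairs $u=(w,\varphi)\in L^2\times L^2$ with $\bar\varphi=0$, and let $V=H\cap(H_0^1\times H^1)$ with
$\|u\|_V^2=\int_0^\pi(\gamma^2|\varphi'|^2+|w'-\sigma\varphi|^2)\,\dd x$.
Let $L:V\to V'$ be the operator of this form, and define $b\in V'$ by $b(u)=w(\pi\xi)$.
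The state $U=(u,v,z)\in V\times H\times{\mathbb C}$ has the energy norm
$$\|U\|^2=\|u\|_V^2+\varkappa|b(u)|^2+\|v\|_H^2+m|z|^2 .$$
System~\eqref{eq:sys} reads $\dot U=\cA U$, where
$$\cA U=\big(v,\ rb-Lu,\ -(r+dz+\varkappa b(u))/m\big).$$
The domain of $\cA$ is given by the conditions $v\in V$, $z=b(v)$, and $Lu-rb\in H$ for a (unique) $r\in{\mathbb C}$.
If $m=0$, the third component is omitted, $z$ stands for $b(v)$, and $r=-dz-\varkappa b(u)$.
In both cases,
\begin{equation}\label{eq:diss}
    \re\langle\cA U,U\rangle=-d|z|^2 .
\end{equation}
By the Lax--Milgram lemma and the compactness of $V\subset H$, the operator $\cA$ has a compact inverse. Hence it generates a contraction semigroup. We study the worst-case energy of classical solutions,
$$\cE(t)=\|e^{t\cA}\cA^{-1}\|^2=\sup\big\{\|U(t)\|^2:\ \|\cA U(0)\|\le1\big\}.$$

For a real number $s$, the symbol $\|s\|$ denotes its distance to ${\mathbb Z}$.
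Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the mechanical parameters. Such estimates are asserted for large values of the frequency, index or time.

On the plane spanned by $(\sin nx,0)$ and $(0,\cos nx)$, $n\ge1$, the operator $L$ acts by the matrix
$$S_n=\begin{pmatrix} n^2&-\sigma n\\ -\sigma n&\ \gamma^2n^2+\sigma^2\end{pmatrix},\qquad
\det(S_n-\omega^2)=(n^2-\omega^2)(\gamma^2n^2-\omega^2)-\sigma^2\omega^2 .$$
Its eigenvalues are $\lambda_n^2$ and $\mu_n^2$, with $0<\lambda_n<n<\gamma n<\mu_n$.
Write the determinant as $\gamma^2(n^2-k_1^2)(n^2-k_2^2)$, where $k_1(\omega)>\omega$, and $0<k_2(\omega)<\omega/\gamma$ for $\omega>\sigma$.
Then $k_1(\omega)=n$ exactly at $\omega=\lambda_n$, and $k_2(\omega)=n$ exactly at $\omega=\mu_n$. Solving the quadratic equation gives
\begin{equation}\label{eq:k}
    k_1=\omega+\frac{\sigma^2}{2(\gamma^2-1)\omega}+O(\omega^{-3}),\qquad
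    k_2=\frac\omega\gamma-\frac{\gamma\sigma^2}{2(\gamma^2-1)\omega}+O(\omega^{-3}).
\end{equation}
These are convergent Laurent expansions, so they may be differentiated.

The distance between the two families is measured by
$$\theta_n=k_1(\mu_n),\qquad \delta_n=\|\theta_n\| .$$
By homogeneity, $\theta_n=n\Theta(\gamma,\sigma^2/n^2)$, where $\Theta$ is real analytic on $(1,\infty)\times[0,\infty)$ and $\Theta(\gamma,0)=\gamma$. From~\eqref{eq:k},
\begin{equation}\label{eq:theta}
    \theta_n=\gamma n+\frac an+O(n^{-3}),\qquad a=\frac{(\gamma^2+1)\,\sigma^2}{2\gamma(\gamma^2-1)}>0 .
\end{equation}
Eliminating $\omega$ from Vieta's formulas for $k_1^2$ and $k_2^2$, we also get
\begin{equation}\label{eq:vieta}
    (\theta_n^2-\gamma^2n^2)(\gamma^2\theta_n^2-n^2)=\sigma^2(1+\gamma^2)(\theta_n^2+n^2).
\end{equation}

Suppose that $\cA U=i\omega U$ with $\omega$ real and $U\neq0$. Then $\omega\ne0$, and~\eqref{eq:diss} gives $z=b(u)=r=0$. So $u$ is an eigenvector of $L$ with $b(u)=0$.
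Conversely, such an eigenvector produces an undamped solution.
The eigenvectors of $S_n$ have nonzero first components. Hence undamped solutions exist exactly when $\xi$ is rational or $\lambda_p=\mu_n$ for some $p,n$ (the second condition also occurs in~\cite{ACGW}).
A contraction semigroup whose generator has a compact resolvent and no imaginary eigenvalues is strongly stable. This proves the following.

\begin{proposition}\label{pr:stab}
All finite-energy solutions of~\eqref{eq:sys} with $\bar\varphi=0$ tend to zero if and only if
\begin{equation}\label{eq:A}
    \xi\notin{\mathbb Q}\qquad\text{and}\qquad \delta_n>0\ \text{ for all }n\ge1. \tag{A}
\end{equation}
In this case, the imaginary axis lies in the resolvent set of $\cA$. Otherwise, $\inf_t\cE(t)>0$.
\end{proposition}

\section{Transfer Function and Resolvent Growth}\label{sec:res}

In this section we assume~\eqref{eq:A} and estimate $(i\omega-\cA)^{-1}$ from both sides. By complex conjugation, it suffices to consider $\omega>0$.

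Arrange the numbers $\lambda_n,\mu_n$ as $\nu_1<\nu_2<\dots$, and let $e_j$ be corresponding real orthonormal eigenvectors of $L$. Put $\nu_{-j}=-\nu_j$, $e_{-j}=e_j$, and
$$c_j=\frac{b(e_j)}{\sqrt2},\qquad x_j=\frac{\langle v,e_j\rangle_H+i\nu_j\langle u,e_j\rangle_H}{\sqrt2},\qquad j\ne0 .$$
Then $\sum|x_j|^2=\|u\|_V^2+\|v\|_H^2$. For $U\in D(\cA)$, the coordinates of $\cA U$ are $i\nu_jx_j+c_jr$, and $z=\sum c_jx_j$. Here and below, the terms $j$ and $-j$ are summed together.
The eigenvectors of $S_n$ give
\begin{equation}\label{eq:c}
    |c_j|\asymp\|n\xi\|\ \text{ if }\nu_j=\lambda_n,\qquad |c_j|\asymp\|n\xi\|/n\ \text{ if }\nu_j=\mu_n .
\end{equation}
Define
$$P(\omega)=\sum_{l}\frac{c_l^2}{\nu_l-\omega},\qquad P_j(\omega)=\sum_{l\ne j}\frac{c_l^2}{\nu_l-\omega},\qquad Z(\omega)=d+i\Big(m\omega-\frac\varkappa\omega\Big).$$
Thus $iP$ is the force-to-velocity transfer function of the bare beam, and $Z$ is the impedance of the attachment. In our units, the collocated transfer function of~\cite{ZK2025} is $H_1(i\omega)=P/(\omega(1+iZP))$.
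We shall show that the resolvent is governed by the numbers
\begin{equation}\label{eq:Gamma}
    \Gamma(\nu_j)=\frac{|1+iZ(\nu_j)P_j(\nu_j)|^2}{c_j^2},\qquad j\ge1 .
\end{equation}

We have $P(\omega)=\frac{2\omega}\pi\sum_n\sin^2(\pi n\xi)\,[(S_n-\omega^2)^{-1}]_{11}$. The Green function of a string gives
$\frac2\pi\sum_n\sin^2(\pi n\xi)/(n^2-s^2)=f(s)/s$, where
\begin{equation}\label{eq:f}
    f(s)=\frac{\sin(\pi\xi s)\,\sin(\pi(1-\xi)s)}{\sin\pi s}=\frac12\sin(2\pi\xi s)-\sin^2(\pi\xi s)\cot\pi s .
\end{equation}
By partial fractions,
$$[(S_n-\omega^2)^{-1}]_{11}=\frac{1-\alpha}{n^2-k_1^2}+\frac{\alpha}{n^2-k_2^2},\qquad
\alpha=\frac{\gamma^2k_2^2+\sigma^2-\omega^2}{\gamma^2(k_2^2-k_1^2)}=O(\omega^{-2}).$$
Consequently,
\begin{equation}\label{eq:P}
    P=g_1f(k_1)+g_2f(k_2),\qquad g_1=1+O(\omega^{-2}),\quad g_2=O(\omega^{-2}),
\end{equation}
where $g_1=(1-\alpha)\omega/k_1$ and $g_2=\alpha\omega/k_2$ are real for real $\omega>\sigma$ and analytic at infinity.

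The two estimates below use only the following properties.
\begin{description}
    \item[(S1)] The $c_j$ are bounded, and $\nu_{j+2}-\nu_j>1/2$, $\nu_{j+1}\le2\nu_j$ for large $j$.
    \item[(S2)] $\sum_{|\nu_l-\omega|>1/4}c_l^2/(\nu_l-\omega)=O(1)$.
    \item[(S3)] $P_j'(\omega)\gtrsim1/\omega$, uniformly in $j$.
\end{description}
Property (S1) holds because the gaps within the two families tend to $1$ and $\gamma$.
To check (S2), use (S1) to choose $\omega_1$ with $|\omega_1-\omega|\le1/4$ at distance at least $1/12$ from all $\nu_l$.
Then $\|k_1(\omega_1)\|,\|k_2(\omega_1)\|\gtrsim1$, so $P(\omega_1)=O(1)$ by~\eqref{eq:P}. Termwise subtraction shows that the sum in (S2) differs from $P(\omega_1)$ by $O(1)$.
Finally, $\|n\xi\|+\|(n+1)\xi\|\ge\|\xi\|$. Hence there is $l\ne j$ with $|\nu_l-\omega|\lesssim1$ and $|c_l|\gtrsim1$. This gives more than (S3), namely
\begin{equation}\label{eq:Pprime}
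    P'(\omega)\ge P_j'(\omega)\gtrsim1 .
\end{equation}

Put $W=1+m\omega\asymp|Z|$ and $\zeta=i/Z$. Then $\operatorname{Im}\zeta=d/|Z|^2$, $\zeta'=O(\omega^{-2})$, and
\begin{equation}\label{eq:zeta}
    |1+iZs|=|Z|\,|s-\zeta|\ge d/|Z|\qquad\text{for all real }s .
\end{equation}
Let $(i\omega-\cA)U=Y=(Y_1,Y_2,Y_3)$, and let $x_l$, $y_l$ be the coordinates of $U$, $Y$. The definition of $\cA$ and~\eqref{eq:diss} give
\begin{equation}\label{eq:res}
    \begin{gathered}
        (\nu_l-\omega)x_l=i(y_l+c_lr),\qquad r=-Zz+mY_3+\frac{i\varkappa}{\omega}\,b(Y_1),\\
        d|z|^2\le\|U\|\,\|Y\| .
    \end{gathered}
\end{equation}

\paragraph{Upper estimate.}
Define $\Lambda\ge W$ by $\Lambda^2=W^2+\max\{\Gamma(\nu_l):|\nu_l-\omega|\le1\}$, an empty maximum being zero. We claim that
\begin{equation}\label{eq:upper}
    \|(i\omega-\cA)^{-1}\|\lesssim\Lambda^2 .
\end{equation}
Let $\|Y\|=1$, so that $r=-Zz+O(1)$. It is enough to prove
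\begin{equation}\label{eq:goal}
    \Big(\sum|x_l|^2\Big)^{1/2}\lesssim\Lambda^2+\Lambda|z| .
\end{equation}
Indeed, then $\|U\|\lesssim\Lambda^2+\Lambda\|U\|^{1/2}$ by~\eqref{eq:res}, which implies~\eqref{eq:upper}.
If $|\nu_l-\omega|\ge1/2$ for all $l$, then~\eqref{eq:goal} follows at once from~\eqref{eq:res} and (S1).
Otherwise, let $\nu_j$ be a frequency nearest to $\omega$. By~\eqref{eq:Gamma} and~\eqref{eq:zeta},
\begin{equation}\label{eq:small}
    |P_l(\nu_l)-\zeta(\nu_l)|\lesssim\frac{\Lambda|c_l|}{W},\qquad \frac1{|c_l|}\lesssim W\Lambda\qquad\text{if }|\nu_l-\omega|\le1 .
\end{equation}

By (S1), at most one $l\ne j$ satisfies $\Delta:=|\nu_l-\nu_j|\le1/4$.
If there is such an $l$, put $B=c_j^2+c_l^2$. All other frequencies are farther than $1/4$ from both $\nu_j$ and $\nu_l$, so
$$P_j(\nu_j)-P_l(\nu_l)=\frac{B}{\nu_l-\nu_j}+O(\Delta).$$
Together with~\eqref{eq:small}, this yields $B/\Delta\lesssim\Lambda\sqrt B/W+\Delta$. If $\Delta\le\sqrt B$, we deduce that
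$$\sqrt B/\Delta\lesssim\Lambda/W .$$
If $\Delta>\sqrt B$, the same inequality is trivial. By~\eqref{eq:small}, it implies $1/\Delta\lesssim\Lambda^2$.

For $\omega'$ between $\omega$ and $\nu_j$, and for every $l\ne j$, we have $|\nu_l-\omega'|\ge|\nu_l-\nu_j|/2$. Therefore, with or without a close neighbor,
\begin{equation}\label{eq:far}
    P_j'(\omega')=\sum_{l\ne j}\frac{c_l^2}{(\nu_l-\omega')^2}\lesssim\frac{\Lambda^2}{W^2},\qquad
    \sup_{l\ne j}\frac1{|\nu_l-\omega|}\lesssim\Lambda^2,\qquad |P_j(\omega)|\lesssim\frac\Lambda W .
\end{equation}
The last bound follows from the first one and (S2).
Now~\eqref{eq:res} and~\eqref{eq:far} give
$$\Big(\sum_{l\ne j}|x_l|^2\Big)^{1/2}\lesssim\Lambda^2+\frac\Lambda W|r|\lesssim\Lambda^2+\Lambda|z| .$$

It remains to bound $x_j$. If $|\omega-\nu_j|\ge|c_j|W/\Lambda$, then by~\eqref{eq:res} and~\eqref{eq:small},
$$|x_j|\le\frac{\Lambda}{W|c_j|}+\frac\Lambda W|r|\lesssim\Lambda^2+\Lambda|z| .$$
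In the opposite case, substitute~\eqref{eq:res} for $l\ne j$ into $z=\sum c_lx_l$. The Cauchy--Schwarz inequality and~\eqref{eq:far} give
$$c_jx_j=\big(1+iZ(\omega)P_j(\omega)\big)z+O(\Lambda/W).$$
By~\eqref{eq:zeta}, \eqref{eq:small} and~\eqref{eq:far},
$$|1+iZ(\omega)P_j(\omega)|\lesssim W\Big(\frac{\Lambda|c_j|}W+\frac{\Lambda^2}{W^2}\,|\omega-\nu_j|\Big)\lesssim\Lambda|c_j| .$$
So again $|x_j|\lesssim\Lambda|z|+\Lambda^2$. This proves~\eqref{eq:goal} and~\eqref{eq:upper}.

\paragraph{Lower estimate.}
For $\omega\notin\{\nu_l\}$, take $Y_1=(L-\omega^2)^{-1}b$, $Y_2=i\omega Y_1$ and $Y_3=0$.
Then $y_l=ic_l/(\nu_l-\omega)$, $b(Y_1)=P/\omega$, and $\|Y\|^2=P'+\varkappa P^2/\omega^2$.
Substituting~\eqref{eq:res} into $z=\sum c_lx_l$, we obtain $(1+iZP)z=-\|Y\|^2$. The inequality in~\eqref{eq:res} now shows that
\begin{equation}\label{eq:phase}
    \|(i\omega-\cA)^{-1}\|\ge\frac{d\,P'(\omega)}{|1+iZ(\omega)P(\omega)|^2} .
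\end{equation}
Put $h_j=P_j(\nu_j)-\re\zeta(\nu_j)$. By~\eqref{eq:zeta},
$$\Gamma(\nu_j)=\frac{d^2}{|Z(\nu_j)|^2c_j^2}+\frac{|Z(\nu_j)|^2h_j^2}{c_j^2}.$$
Letting $\omega\to\nu_j$ in~\eqref{eq:phase}, we see that the first term is at most $d\,\|(i\nu_j-\cA)^{-1}\|$.

Between consecutive poles, $P$ runs from $-\infty$ to $+\infty$. So each such interval contains a point $\omega_*$ where $P=\re\zeta$. At this point,~\eqref{eq:phase} becomes
\begin{equation}\label{eq:star}
    \|(i\omega_*-\cA)^{-1}\|\ge|Z(\omega_*)|^2P'(\omega_*)/d .
\end{equation}
Choose $\omega_*\in(\nu_j,\nu_{j+1})$ if $h_j\ge0$, and $\omega_*\in(\nu_{j-1},\nu_j)$ otherwise.
By (S3), the function $P_j-\re\zeta$ increases on $(\nu_{j-1},\nu_{j+1})$. Hence
$$\frac{c_j^2}{|\omega_*-\nu_j|}=|P_j(\omega_*)-\re\zeta(\omega_*)|\ge|h_j|,\qquad
P'(\omega_*)\ge\frac{c_j^2}{(\omega_*-\nu_j)^2}\ge\frac{h_j^2}{c_j^2}.$$
Thus~\eqref{eq:star} controls the second term, and
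\begin{equation}\label{eq:lower}
    \Gamma(\nu_j)\lesssim\sup_{\nu_{j-1}\le\omega\le\nu_{j+1}}\|(i\omega-\cA)^{-1}\| .
\end{equation}
For the Timoshenko beam, \eqref{eq:Pprime} and~\eqref{eq:star} show that the same supremum is also $\gtrsim(1+m\nu_j)^2$. Moreover, $\nu_{j+1}-\nu_j<2$ for large $j$.

\paragraph{Passage to the time domain.}
Let $M(R)=\sup_{|\omega|\le R}\|(i\omega-\cA)^{-1}\|$, $q>0$ and $\beta\ge0$.
For a bounded semigroup on a Hilbert space whose generator has no imaginary spectrum, $M(R)=O(R^q\log^\beta R)$ implies
\begin{equation}\label{eq:rate}
    \cE(t)=O\big((t^{-1}\log^\beta t)^{2/q}\big);
\end{equation}
see~\cite[Theorem~3.2]{RSS2019}, and~\cite{BT2010} for $\beta=0$.
For the converse we follow~\cite{BD2008}. If $(i\omega-\cA)U=Y$, then
$U=e^{-i\omega t}e^{t\cA}U+\int_0^te^{-i\omega s}e^{s\cA}Y\,\dd s$, and
$\|e^{t\cA}U\|\le\cE(t)^{1/2}(\omega\|U\|+\|Y\|)$. Hence
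\begin{equation}\label{eq:conv}
    \|(i\omega-\cA)^{-1}\|\le2t+1\qquad\text{whenever }\ 1\le\omega\le\tfrac12\,\cE(t)^{-1/2}.
\end{equation}
Taking $t=C\omega^q\log^\beta\omega$ with large $C$, we see that~\eqref{eq:rate} implies $M(R)=O(R^q\log^\beta R)$.
Taking $t=\varepsilon\omega^q$, we see that $\cE(t)=o(t^{-2/q})$ implies $M(R)=o(R^q)$.
We have established the following result.

\begin{theorem}\label{th:res}
Let $\gamma>1$, let~\eqref{eq:A} hold, and put $\widehat M(R)=(1+mR)^2+\max_{0<\nu_j\le R}\Gamma(\nu_j)$. Then
$$\widehat M(R-2)\lesssim M(R)\lesssim\widehat M(R+1).$$
Let $\beta\ge0$ and $q\ge2$; if $m=0$, any $q>0$ is allowed.
Then~\eqref{eq:rate} holds if and only if $\Gamma(\nu_j)=O(\nu_j^q\log^\beta\nu_j)$.
If $\cE(t)=o(t^{-2/q})$, then $\Gamma(\nu_j)=o(\nu_j^q)$.
\end{theorem}

\section{Energy Decay for a Generic Attachment}\label{sec:generic}

We first evaluate~\eqref{eq:Gamma} on the two families, assuming~\eqref{eq:A}.
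By the second expression in~\eqref{eq:f}, the regular part of $g_if(k_i)$ at the pole where $k_i=n$ is $O((|g_i|+|g_i'|)\|n\xi\|)$. Hence
$$P_j(\nu_j)=\begin{cases}
    g_1(\mu_n)f(\theta_n)+O(n^{-2}\|n\xi\|), & \nu_j=\mu_n,\\
    g_2(\lambda_p)f(k_2(\lambda_p))+O(\|p\xi\|), & \nu_j=\lambda_p .
\end{cases}$$
Together with~\eqref{eq:c}, the first line gives
\begin{equation}\label{eq:Gmu}
    1+\sqrt{\Gamma(\mu_n)}\asymp1+\frac{nD_n}{\|n\xi\|},\qquad D_n=\big|1+iZ(\mu_n)g_1(\mu_n)f(\theta_n)\big| .
\end{equation}
For the second line, let $n=n(p)\asymp p$ be an integer nearest to $k_2(\lambda_p)$. Then
$|k_2(\lambda_p)-n|\asymp|\lambda_p-\mu_n|\asymp|p-\theta_n|$, and $|p-\theta_n|\ge\delta_n$. Since $|f(s)|\lesssim1/\|s\|$, we obtain
\begin{equation}\label{eq:Gla}
    \sqrt{\Gamma(\lambda_p)}\lesssim p+\frac1{\|p\xi\|}+\frac1{p\,\|p\xi\|\,|p-\theta_{n(p)}|}.
\end{equation}

Now fix $\sigma$, and let $\gamma$ vary in a compact interval $J\subset(1,\infty)$.
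By~\eqref{eq:vieta}, only countably many $\gamma$ have some $\delta_n=0$, so~\eqref{eq:A} holds almost everywhere.
Since $\partial\theta_n/\partial\gamma\asymp n$ on $J$,
\begin{equation}\label{eq:meas}
    \operatorname{meas}\{\gamma\in J:|\theta_n-p|\le\eta\}\lesssim\eta/n,\qquad 0<\eta\le1,
\end{equation}
and this set is empty unless $1\le p\lesssim n$. We also use the bound
$\int_0^1\min(1,\eta/\|n\xi\|)\,\dd\xi\lesssim\eta\log(1/\eta)$ for small $\eta$.
Put $q=6$ if $m>0$, and $q=4$ if $m=0$.

\paragraph{Upper estimate.}
By the two preceding bounds, the set of $(\gamma,\xi)$ with $\|n\xi\|\delta_n\le\eta$ has measure $O(\eta\log(1/\eta))$.
The Borel--Cantelli lemma gives, almost everywhere and for all $\varepsilon>0$,
$$\|n\xi\|\,\delta_n\gtrsim n^{-1}(\log n)^{-2-\varepsilon}.$$
As $D_n\lesssim(1+mn)/\delta_n$, it follows from~\eqref{eq:Gmu} that $\Gamma(\mu_n)=O(n^q(\log n)^{4+2\varepsilon})$. By~\eqref{eq:Gla}, $\Gamma(\lambda_p)=O(p^3)$.

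\paragraph{Lower estimate.}
Put $\epsilon_n=(n\log^2n\,\log\log n)^{-1}$ and $\eta_n=(\log\log n)^{-1/4}$.
Gallagher's theorem~\cite{G1962} states that, if $\epsilon_n$ decreases and $\sum\epsilon_n\log n=\infty$, then $\|n\xi\|\,\|n\gamma\|\le\epsilon_n$ has infinitely many solutions $n$ for almost every $(\gamma,\xi)$.
The set where this inequality holds together with $\|n\gamma\|\le1/n$ has measure $O(\epsilon_n\log\log n)$, which is summable.
When $\|n\gamma\|>1/n$, we have $\delta_n\lesssim\|n\gamma\|$ by~\eqref{eq:theta}, uniformly on $J$.
So there is a constant $C=C(J,\sigma)$ such that, almost everywhere,
\begin{equation}\label{eq:io}
    \|n\xi\|\,\delta_n\le C\epsilon_n\qquad\text{for infinitely many }n .
\end{equation}

We must make sure that the numerator of $f(\theta_n)$ is not too small at these $n$. Let $p_n$ be an integer nearest to $\theta_n$.
For almost every $\xi$, the discrepancy estimate for the sequence $(p\xi)$~\cite[Chap.~2, Sect.~3]{KN1974} gives
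$\#\{p\le T:\|p\xi\|\le\eta\}\le2\eta T+O(\sqrt T)$, uniformly in $\eta$.
For such $\xi$, by~\eqref{eq:meas}, the set of $\gamma\in J$ with $\|n\xi\|\delta_n\le C\epsilon_n$ and $\|p_n\xi\|\le\eta_n$ has measure
$O(\eta_n\min(1,\epsilon_n/\|n\xi\|))$.
These numbers are summable for almost every $\xi$, because $\sum\eta_n\epsilon_n\log n<\infty$.
Thus, almost everywhere, all large $n$ in~\eqref{eq:io} satisfy $\|p_n\xi\|>\eta_n$.

Almost everywhere we also have $\|n\xi\|\ge(n\log^2n)^{-1}$ for large $n$. Hence $\delta_n=o(\eta_n^2)$ along~\eqref{eq:io}.
For these $n$, both $\|\xi\theta_n\|$ and $\|(1-\xi)\theta_n\|$ exceed $\eta_n/2$, so $|f(\theta_n)|\gtrsim\eta_n^2/\delta_n\to\infty$. Consequently,
$$\frac{nD_n}{\|n\xi\|}\gtrsim\frac{(1+mn)\,n\,\eta_n^2}{\epsilon_n}\asymp n^{q/2}\log^2n\,(\log\log n)^{1/2}.$$
Therefore $\Gamma(\mu_n)\ne O(n^q\log^4n)$. Theorem~\ref{th:res} now yields the generic rates.

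\begin{theorem}\label{th:generic}
Fix $\sigma>0$. For almost every $(\gamma,\xi)\in(1,\infty)\times(0,1)$, and for all $d>0$, $\varkappa\ge0$, the following holds.
\begin{enumerate}
    \item[(i)] If $m>0$, then $\cE(t)=O(t^{-1/3}\log^\beta t)$ if and only if $\beta>4/3$.
    \item[(ii)] If $m=0$, then $\cE(t)=O(t^{-1/2}\log^\beta t)$ if and only if $\beta>2$.
\end{enumerate}
\end{theorem}

\section{Tuning of the Attachment Point and the Mass}\label{sec:tuned}

We now consider all attachments, including the exceptional ones. The reflection of the beam replaces $\xi$ by $1-\xi$ and preserves $\cE$.
In dimensionless form, the design~\eqref{eq:design} reads
\begin{equation}\label{eq:tuned}
    \xi=\frac N\gamma,\qquad m=m_*:=\frac1{\pi Na},\qquad N\in{\mathbb N},\quad 1\le N<\gamma .
\end{equation}

\paragraph{The cancellation.}
Assume~\eqref{eq:A} and $\xi=N/\gamma$, with arbitrary $m\ge0$.
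By~\eqref{eq:theta}, $\xi\theta_n=Nn+\xi a/n+O(n^{-3})$. Hence $|\sin(\pi\xi\theta_n)|\asymp1/n$, and
$$\cot(\pi\xi\theta_n)=m_*\gamma n+O(1/n),\qquad iZ(\mu_n)g_1(\mu_n)=-m\gamma n+id+O(1/n).$$
Put $\chi_n=\pi(1-\xi)\theta_n$. Expanding $\sin\pi\theta_n=\sin(\pi\xi\theta_n+\chi_n)$ in the definition of $D_n$, we find
\begin{equation}\label{eq:key}
    D_n\asymp\frac1{n\delta_n}\,\Big|\cos\chi_n+\big((m_*-m)\gamma n+id+O(1/n)\big)\sin\chi_n\Big| .
\end{equation}
For $m=m_*$, the term of order $n$ disappears. Since $d>0$, the modulus in~\eqref{eq:key} is then $\asymp1$.
For other masses we use $|\sin\chi_n|\lesssim\delta_n+1/n$. Thus~\eqref{eq:Gmu} gives
\begin{equation}\label{eq:Gt}
    \begin{aligned}
        1+\sqrt{\Gamma(\mu_n)}&\asymp\frac1{\|n\xi\|\delta_n}&&\text{if }m=m_*,\\
        \sqrt{\Gamma(\mu_n)}&\lesssim\frac n{\|n\xi\|}+\frac1{\|n\xi\|\delta_n}&&\text{for every }m .
    \end{aligned}
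\end{equation}

Next consider~\eqref{eq:Gla}, with $n=n(p)$. If $|p-\theta_n|\ge a/(2n)$, its last term is $O(1/\|p\xi\|)$.
Otherwise, $p-\gamma n\asymp1/n$ by~\eqref{eq:theta}. Then $\|p\xi\|=\xi(p-\gamma n)\asymp1/p$, and the last term is $O(1/\delta_n)$. In both cases,
\begin{equation}\label{eq:Glat}
    \sqrt{\Gamma(\lambda_p)}\lesssim p+\frac1{\|p\xi\|}+\frac1{\delta_{n(p)}} .
\end{equation}
For $m=m_*$, $q\ge2$ and $\beta\ge0$, Theorem~\ref{th:res} therefore shows that~\eqref{eq:rate} is equivalent to
\begin{equation}\label{eq:crit}
    (\|n\xi\|\,\delta_n)^{-2}=O(n^q\log^\beta n).
\end{equation}

\paragraph{Necessity of tuning.}
Let the parameters be arbitrary, and suppose that $\cE(t)=o(t^{-1/2})$.
Then~\eqref{eq:A} holds by Proposition~\ref{pr:stab}. Theorem~\ref{th:res} and~\eqref{eq:Gmu} give
$$D_n=o(n\|n\xi\|).$$
In particular, $D_n\to0$ along the infinite set ${\cal S}=\{n:n\|n\xi\|\le8\}$. By~\eqref{eq:zeta}, $Z$ must be unbounded, so $m>0$.
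Now $D_n=o(n)$ forces $f(\theta_n)\to0$ along all integers, whence
$$\sin(\pi n\gamma\xi)\,\sin(\pi n\gamma(1-\xi))\to0 .$$
An almost periodic sequence that tends to zero vanishes identically. Taking $n=1$, we see that $\gamma\xi$ or $\gamma(1-\xi)$ is an integer.
After a reflection if necessary, $\xi=N/\gamma$. Note that $\gamma$ is then irrational.

Suppose that $m\ne m_*$. Let $\tau_n=n(\gamma n-p)$, where $p$ is the integer nearest to $\gamma n$. By~\eqref{eq:theta},
$$n\delta_n\le|\tau_n|+O(1),\qquad \chi_n\equiv\frac\pi n\big(\tau_n+(1-\xi)a+o(1)\big)\pmod\pi .$$
Along any sequence with $|\tau_n|\to\infty$, we have $n|\sin\chi_n|\asymp|\tau_n|$, and~\eqref{eq:key} gives $D_n\gtrsim1$.
So $\tau_n$ is bounded on ${\cal S}$. Applying~\eqref{eq:key} again, we get
$$1+\pi\gamma(m_*-m)\big(\tau_n+(1-\xi)a\big)\to0,\qquad n\in{\cal S}.$$
Thus $\tau_n$ has a finite limit along ${\cal S}$.
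If $n$ is large and $n\|n\xi\|\le2$, then both $n$ and $2n$ lie in ${\cal S}$, and $\tau_{2n}=4\tau_n$. Hence the limit is zero.

Let $n_-<n$ be consecutive denominators of the continued fraction convergents of $\xi$, and put $n'=n+n_-$.
The numbers $n,n'$ are coprime. The errors of consecutive convergents have opposite signs, so $\|n\xi\|,\|n'\xi\|\le1/n$, and $n,n'\in{\cal S}$.
Since $\tau_n,\tau_{n'}\to0$, the corresponding integers $p,p'$ satisfy $|p/n-p'/n'|=o(1/(nn'))$.
Therefore $p/n=p'/n'$ for large $n$, and this fraction is an integer by coprimality.
It tends to $\gamma$, which is irrational. This contradiction proves that $m=m_*$.

\paragraph{A universal limit.}
Under~\eqref{eq:A}, we always have $M(R)\gtrsim R^2$. For $m>0$ this is part of Theorem~\ref{th:res}.
For $m=0$ it follows from that theorem and~\eqref{eq:Gmu}, since $D_n\gtrsim1$ by~\eqref{eq:zeta}.
Taking $R=\frac12\cE(t)^{-1/2}$ and using~\eqref{eq:conv}, we obtain $\cE(t)\gtrsim1/t$. If~\eqref{eq:A} fails, this bound is trivial.

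\paragraph{The arithmetic condition.}
Consider the following condition on the beam alone: for every $\varepsilon>0$,
\begin{equation}\label{eq:D}
    \inf_{n\ge1}n^{1+\varepsilon}\|n\gamma\|\,\|n/\gamma\|>0\qquad\text{and}\qquad\inf_{n\ge1}n^{1+\varepsilon}\delta_n>0. \tag{D}
\end{equation}
For $\xi=N/\gamma$, it implies~\eqref{eq:A}. Its first part, applied to $Nn$, gives $\|n\xi\|\,\|n\gamma\|\gtrsim n^{-1-\varepsilon}$.
Its second part gives $\|n\gamma\|\le\delta_n+O(1/n)\lesssim n^\varepsilon\delta_n$. Hence
$\|n\xi\|\delta_n\gtrsim n^{-1-2\varepsilon}$.
By~\eqref{eq:Gt} and~\eqref{eq:Glat}, $\Gamma(\nu_j)=O(\nu_j^{2+4\varepsilon})$ if $m=m_*$, and $\Gamma(\nu_j)=O(\nu_j^{4+4\varepsilon})$ for every $m$.

For fixed $\sigma$, the second part of~\eqref{eq:D} holds for almost every $\gamma$, by~\eqref{eq:meas} and the Borel--Cantelli lemma.
So does the first part. Indeed, by the Kleinbock--Margulis theorem~\cite{KM1998}, almost every point $(s_1,s_2)$ of an analytic plane curve not contained in a line satisfies
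$\inf_n n^{1+\varepsilon}\|ns_1\|\,\|ns_2\|>0$ for all $\varepsilon>0$.

There are also explicit examples. Let $\gamma^2$ be algebraic of degree at least $3$, and let $\sigma^2$ be rational.
Schmidt's theorem~\cite[Chap.~VI]{S1980} gives the last inequality for all real algebraic $s_1,s_2$ such that $1,s_1,s_2$ are linearly independent over ${\mathbb Q}$. This covers $(\gamma,1/\gamma)$.
Next, $\delta_n>0$, because otherwise~\eqref{eq:vieta} would be a quadratic equation for $\gamma^2$ over ${\mathbb Q}$.
Suppose that $|\theta_n-p|<n^{-1-\varepsilon}$ for infinitely many pairs $(n,p)$, where $0<\varepsilon<1$.
At the points $X=(n^2,np,p^2,1)$, formula~\eqref{eq:theta} gives
$$\gamma^2X_1-2\gamma X_2+X_3=O(n^{-2}),\qquad \gamma X_1-X_2+aX_4=O(n^{-\varepsilon}).$$
Together with $X_1$ and $X_4$, these are four independent linear forms with real algebraic coefficients. The modulus of their product is eventually less than $|X|^{-\varepsilon/3}$.
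By the subspace theorem~\cite[Chap.~VI]{S1980}, the integer solutions of such an inequality lie in finitely many proper rational subspaces.
So one nontrivial rational relation $b_1n^2+b_2np+b_3p^2+b_4=0$ holds infinitely often.
Dividing by $n^2$ and passing to the limit gives $b_1+b_2\gamma+b_3\gamma^2=0$. Hence all $b_i$ vanish, a contradiction. Thus~\eqref{eq:D} holds.

Combining these steps with Theorem~\ref{th:res}, we arrive at the main result.

\begin{theorem}\label{th:main}
Let $\gamma>1$, $\sigma>0$, $\xi\in(0,1)$, $d>0$ and $m,\varkappa\ge0$.
\begin{enumerate}
    \item[(i)] In every case, $\cE(t)\gtrsim t^{-1}$.
    \item[(ii)] If $\cE(t)=o(t^{-1/2})$, then, up to reflection, both $\xi$ and $m$ are given by~\eqref{eq:tuned}.
    \item[(iii)] Assume~\eqref{eq:A} and~\eqref{eq:tuned}. For $q\ge2$ and $\beta\ge0$, the decay estimate~\eqref{eq:rate} is equivalent to~\eqref{eq:crit}.
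    \item[(iv)] Assume~\eqref{eq:D}, and let $\xi=N/\gamma$ with an integer $1\le N<\gamma$. Then, for every $\varepsilon>0$,
    $$\cE(t)=O(t^{-1+\varepsilon})\ \text{ if }m=m_*,\qquad \cE(t)=O(t^{-1/2+\varepsilon})\ \text{ if }m\ne m_* .$$
    By (i) and (ii), neither exponent can be improved.
\end{enumerate}
For each $\sigma>0$, condition~\eqref{eq:D} holds for almost every $\gamma>1$. It also holds whenever $\sigma^2$ is rational and $\gamma^2$ is algebraic of degree at least $3$, for instance for $\gamma=\sqrt[3]6$.
\end{theorem}

Some arithmetic hypothesis is needed in (iv). Suppose that $\gamma^2$ is rational and that~\eqref{eq:A} and~\eqref{eq:tuned} hold. Then $\xi$ is a rational multiple of $\gamma$, so $\|n\xi\|+\delta_n=O(1/n)$ for infinitely many $n$.
By~\eqref{eq:Gt}, Theorem~\ref{th:res} and (ii), no attachment gives $\cE(t)=o(t^{-1/2})$ for such a beam.

We finally ask whether $\varepsilon$ can be removed for $m=m_*$.
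If $\cE(t)=O(1/t)$, then (ii) and (iii) give~\eqref{eq:tuned}, up to reflection, and $c:=\inf_n n\|n\xi\|\delta_n>0$.
By~\eqref{eq:theta}, $\delta_n\le\|n\gamma\|+C/n$ for all $n\ge1$.
Given $n,Q\in{\mathbb N}$, Dirichlet's theorem provides $1\le j\le Q$ with $\|jn\xi\|\le1/Q$. Then
$$c\le jn\,\|jn\xi\|\Big(\|jn\gamma\|+\frac C{jn}\Big)\le Q^3N\,n\,\|n\gamma\|\,\|n/\gamma\|+\frac CQ .$$
Choosing $Q\ge2C/c$, we obtain
\begin{equation}\label{eq:L}
    \inf_{n\ge1}n\,\|n\gamma\|\,\|n/\gamma\|>0 .
\end{equation}
Conversely, assume~\eqref{eq:L}. Then $\inf_n n\|n\gamma\|>0$.
The analyticity of $\Theta$ gives $|\theta_n-\gamma n|\le C(\gamma)\sigma^2/n$ for all $n\ge1$ and $\sigma\le1$.
So, for small $\sigma$, we have $\delta_n\ge\|n\gamma\|/2$ for all $n$, and (iii) applies with $N=1$, $q=2$, $\beta=0$.

\begin{proposition}\label{pr:end}
Let $\gamma>1$. There exist $\sigma>0$ and an attachment with $\cE(t)=O(1/t)$ if and only if~\eqref{eq:L} holds, that is, if and only if $(\gamma,1/\gamma)$ is a counterexample to Littlewood's conjecture.
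\end{proposition}

This special case of the conjecture is discussed in~\cite[Sect.~4]{AB2006} and, to our knowledge, remains open.

\section{Comparative Analysis of the Euler--Bernoulli and Timoshenko Decay Rates}\label{sec:EB}

After rescaling, the Euler--Bernoulli model of~\cite{ZK2025} reads $\ddot w+w''''=r\,\delta(x-\pi\xi)$, with $w=w''=0$ at $x=0,\pi$ and with $r$ as in~\eqref{eq:sys}.
It fits the operator setting of Section~\ref{sec:model} with $H=L^2$, $V=H^2\cap H^1_0$ and $\|w\|_V=\|w''\|_{L^2}$.
Denote its worst-case energy by $\tilde\cE(t)$, and let $\xi$ be irrational.
Now $\nu_n=n^2$ and $c_n^2=\pi^{-1}\sin^2(\pi n\xi)$. Partial fractions give, with $s=\sqrt\omega$,
$$P(\omega)=\frac1{2s}\Big(f(s)-\frac{\sinh(\pi\xi s)\,\sinh(\pi(1-\xi)s)}{\sinh\pi s}\Big).$$
Property (S1) is clear. Property (S2) follows as before, since $s\|s\|\gtrsim1$ when $\omega$ is at distance at least $1/12$ from the squares.
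Property (S3) holds because some $l\ne j$ has $|c_l|\gtrsim1$ and $|l^2-\omega|\lesssim\sqrt\omega$.
Hence~\eqref{eq:upper}, \eqref{eq:lower} and the assertions of Theorem~\ref{th:res} about the energy remain valid.
By~\eqref{eq:f},
$$P_n(n^2)=-\frac{1-(1-2\xi)\sin(2\pi n\xi)}{4n}+O(n^{-2}),$$
so $|P_n(n^2)|\asymp1/n$. For $m>0$, the product $|Z(n^2)P_n(n^2)|$ grows like $n$, and no cancellation can occur in~\eqref{eq:Gamma}. For $m=0$, it tends to zero.
Therefore $\Gamma(n^2)\asymp(1+mn^2)/\|n\xi\|^2$, which gives the next statement. Its massless case goes back to~\cite{AT2000}.

\begin{proposition}\label{pr:EB}
Let $\xi$ be irrational, $d>0$, $\varkappa\ge0$ and $\tau\ge1$.
The condition $\inf_n n^\tau\|n\xi\|>0$ is equivalent to $\tilde\cE(t)=O(t^{-2/\tau})$ if $m=0$, and to $\tilde\cE(t)=O(t^{-2/(\tau+1)})$ if $m>0$.
\end{proposition}

Since $\|n\xi\|<1/n$ infinitely often, $\tilde\cE(t)$ is never $o(t^{-2})$ for $m=0$, and never $o(t^{-1})$ for $m>0$.
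Table~\ref{tab:exp} collects the decay exponents, that is, the suprema of all $\alpha$ for which the worst-case energy is $O(t^{-\alpha})$.

\begin{table}[!ht]
    \caption{Decay exponents for fixed $\sigma$ and almost every $\gamma>1$}\label{tab:exp}
    \centering
    \begin{tabular}{|l||c|c|c|} \hline
        Model and attachment point & $\ m=0\ $ & $\ 0<m\ne m_*\ $ & $\ m=m_*\ $ \\ \hline
        Euler--Bernoulli, almost every $\xi$ or $\xi=N/\gamma$ & $2$ & $1$ & $1$ \\ \hline
        Timoshenko, almost every $\xi$ & $1/2$ & $1/3$ & $1/3$ \\ \hline
        Timoshenko, $\xi=N/\gamma$ & $1/2$ & $1/2$ & $1$ \\ \hline
    \end{tabular}
\end{table}

\section{Conclusion}

The two beam models have nearly the same low-frequency response in the computations of~\cite{ZK2025}, yet they lead to different design rules for long-time decay.
In the Euler--Bernoulli model, any positive mass halves the best exponent.
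In the Timoshenko model with $E>kG$ and under condition~\eqref{eq:D}, the best exponent requires a positive mass and is attained exactly by the designs~\eqref{eq:design}.

These results are asymptotic. They are determined by frequencies above the cutoff, where the Timoshenko equations are themselves an idealization, and by exact values of the parameters.
The tuned mass is also small for slender beams, being of order $\sigma^{-2}$ times the mass of the beam.
It would therefore be useful to quantify the effect of approximate tuning over a finite frequency band.
Other boundary conditions, several attachments and nonuniform beams are not covered here.

\end{document}
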